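# A martingale-free proof of the self-tuned stepsize theorem for smooth and nonsmooth stochastic mirror descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic mirror descent (SMD) for strongly convex problems on a compact set. Majlesinasab, Yousefian, and Pourhabib showed that a single recursive stepsize rule gives almost sure convergence and minimizes an error bound, in both smooth and nonsmooth problems. We give a short, self-contained proof in which (i) one inequality covers all cases; (ii) optimality is read off from one algebraic identity; and (iii) almost sure convergence follows from the Cauchy–Schwarz inequality, without any martingale convergence theorem. The proof also removes the smallness threshold on the initial stepsize and extends to randomized block coordinate schemes.

## I. Introduction

This note concerns the stochastic program

$$
\underset{\beta\in\mathscr B}{\text{minimize}}\quad F(\beta):=\mathsf E[f(\beta,\xi)], \tag{SO}
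$$

where $\mathscr B\subset\mathbb R^n$ is nonempty, compact, and convex, $\xi$ is a random vector, and $F$ is strongly convex. Sampling methods for (SO) go back to Robbins and Monro [1]. Nemirovski et al. [2] analyzed SMD, which allows non-Euclidean norms, and Dang and Lan [3] gave a block version for large $n$. All of these methods are sensitive to the stepsizes. Yousefian, Nedić, and Shanbhag [4] therefore chose the stepsizes to minimize an error bound, which led to the self-tuned rule $\eta_{t+1}=\eta_t(1-a\eta_t)$. Majlesinasab, Yousefian, and Pourhabib [5] carried this rule over to SMD. Their main result [5, Theorem 1] covers three smoothness regimes and needs no problem parameter other than the strong convexity constant. It states that the iterates converge almost surely, and that an upper bound on the mean error is minimized whenever $\eta_0$ lies below some threshold.

Almost sure convergence is obtained in [4], [5], and by Nedić and Lee [6] from a supermartingale lemma in Polyak's book [7]. Related analyses use the Robbins–Siegmund theorem [8] (see the recent account [9]) or Doob's convergence theorem [10]. We show that such tools are unnecessary here. Our contributions, and their relation to earlier work, are the following.

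*(1) Convergence without martingales:* A step of size $\mathcal O(1/t)$, ending at distance $\mathcal O(t^{-1/2})$ from the solution, raises the error by at most $\mathcal O(t^{-3/2})$. These increases are summable, so convergence in mean forces almost sure convergence. Combining a mean-square rate with slow variation is a classical route to strong laws of large numbers [11], [12]. Summing positive variations appears in Bottou [13], whose stochastic argument uses the quasi-martingale convergence theorem. We have not seen the direct argument below applied to SMD.

*(2) One argument for all cases and initial stepsizes:* The three regimes reduce to one. The error recursion (4) is standard [2], [6], and the completion of the square behind optimality comes from [4, Proposition 2] and [5, Lemma 3]. We reprove both. Written as the identity (9), the latter gives the minimum and the minimizer together, and no threshold on $\eta_0$ is needed.

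*(3) Randomized blocks:* The same proof yields the block results of [5], with a better constant in the probability bound.

Sections II-A and II-B contain the complete proof of the theorem. Section II-C treats blocks, and Section III concludes.

**Notation.** We write $\|\cdot\|$ for a norm on $\mathbb R^n$, $\|\cdot\|_*$ for its dual, $x^+=\max\{x,0\}$, and a.s. for "almost surely". General deterministic stepsizes are denoted by $\gamma_t>0$, and self-tuned ones by $\eta_t$.

## II. Self-tuned stochastic mirror descent

We work in the setting of [5]. The function $\omega$ is continuously differentiable, and its Bregman divergence $D(x,y)=\omega(y)-\omega(x)-\langle\nabla\omega(x),y-x\rangle$ satisfies, for constants $0<\mu_\omega\le\mathfrak L_\omega$,

$$
\frac{\mu_\omega}{2}\|x-y\|^2\le D(x,y)\le\frac{\mathfrak L_\omega}{2}\|x-y\|^2,\qquad x,y\in\mathscr B. \tag{1}
$$

Let $\mathcal P(x,u)=\operatorname{argmin}_{z\in\mathscr B}\{\langle u,z\rangle+D(x,z)\}$. For $x,z\in\mathscr B$ and $y=\mathcal P(x,u)$, the definition of $D$ and the first-order optimality condition for $y$ give

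$$
D(y,z)-D(x,z)+D(x,y)=\langle\nabla\omega(x)-\nabla\omega(y),z-y\rangle\le\langle u,z-y\rangle. \tag{2}
$$

As in [5], subgradients are taken relative to $\mathscr B$ and exist at every point of $\mathscr B$. Strong convexity with parameter $\mu_F>0$ means that $F(y)\ge F(x)+\langle s,y-x\rangle+\frac{\mu_F}{2}\|y-x\|^2$ for $x,y\in\mathscr B$ and $s\in\partial F(x)$. Adding two such inequalities gives

$$
\langle s-s',x-y\rangle\ge\mu_F\|x-y\|^2,\qquad s\in\partial F(x),\ s'\in\partial F(y). \tag{3}
$$

Being subdifferentiable, $F$ is lower semicontinuous on $\mathscr B$, so it has a minimizer $\beta^*$. We have $0\in\partial F(\beta^*)$, and $\beta^*$ is unique by (3).

### A. Subgradient and gradient SMD methods

Both methods start at $\beta_0\in\mathscr B$ and iterate

$$
\beta_{t+1}=\mathcal P(\beta_t,\gamma_tg_t), \tag{SMD}
$$

where $g_t$ is a subgradient or the gradient of $f(\cdot,\xi_t)$ at $\beta_t$. Let $\mathcal F_t$ be the history before step $t$. The two noise models of [5] are as follows.

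**Assumption 1.** *For some $C>0$ and all $t$, a.s., $\mathsf E[g_t\mid\mathcal F_t]\in\partial F(\beta_t)$ and $\mathsf E[\|g_t\|_*^2\mid\mathcal F_t]\le C^2$.*

**Assumption 2.** *For some $\nu>0$ and all $t$, the error $z_t=g_t-\nabla F(\beta_t)$ a.s. satisfies $\mathsf E[z_t\mid\mathcal F_t]=0$ and $\mathsf E[\|z_t\|_*^2\mid\mathcal F_t]\le\nu^2$.*

The following lemma bounds the mean change and the mean increase of the error. Put

$$
V_t=D(\beta_t,\beta^*),\qquad a=\frac{\mu_F}{\mathfrak L_\omega},\qquad\delta=\frac{C^2}{2\mu_\omega}.
$$

**Lemma 1.** *Under Assumption 1, for all $t\ge0$,*

$$
\mathsf E[V_{t+1}\mid\mathcal F_t]\le(1-2a\gamma_t)V_t+\delta\gamma_t^2, \tag{4}
$$

$$
\mathsf E[(V_{t+1}-V_t)^+]\le2\gamma_t\sqrt{\delta\,\mathsf E[V_{t+1}]}. \tag{5}
$$

*Proof.* By (2) and (1),

$$
V_{t+1}-V_t\le\gamma_t\langle g_t,\beta^*-\beta_{t+1}\rangle-\frac{\mu_\omega}{2}\|\beta_{t+1}-\beta_t\|^2. \tag{6}
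$$

Let $Q_t=\|g_t\|_*^2/(2\mu_\omega)$, so that $\mathsf E[Q_t\mid\mathcal F_t]\le\delta$. We bound the right side of (6) in two ways. The first uses Young's inequality, $\gamma_t\langle g_t,\beta_t-\beta_{t+1}\rangle\le\gamma_t^2Q_t+\frac{\mu_\omega}{2}\|\beta_{t+1}-\beta_t\|^2$. The second drops the last term and uses $\|\beta^*-\beta_{t+1}\|^2\le2V_{t+1}/\mu_\omega$. The results are

$$
V_{t+1}-V_t\le\gamma_t\langle g_t,\beta^*-\beta_t\rangle+\gamma_t^2Q_t,
\qquad
V_{t+1}-V_t\le2\gamma_t\sqrt{Q_tV_{t+1}}. \tag{7}
$$

By (3) with $0\in\partial F(\beta^*)$, and then (1), we have $\langle\mathsf E[g_t\mid\mathcal F_t],\beta_t-\beta^*\rangle\ge\mu_F\|\beta_t-\beta^*\|^2\ge2aV_t$. Hence the first bound gives (4). The second gives (5) by the Cauchy–Schwarz inequality. ∎

### B. Unifying self-tuned stepsizes

We now prove [5, Theorem 1], with its threshold raised to the largest value that its statement allows, $\bar\eta=\mathfrak L_\omega/(2\mu_F)=1/(2a)$.

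**Theorem 1.** *Suppose that one of the following holds for problem (SO):*

- ***case (1):*** *Assumption 1 holds, with $F$ possibly nondifferentiable;*
- ***case (2):*** *$\nabla F$ is continuous on $\mathscr B$ and Assumption 2 holds;*
- ***case (3):*** *$\nabla F$ is Lipschitz on $\mathscr B$ and Assumption 2 holds.*

*In cases (2) and (3), set $C=\nu+\max_{\mathscr B}\|\nabla F\|_*$. Take any $\eta_0\in(0,1/(2a)]$ and let $\eta_{t+1}=\eta_t(1-a\eta_t)$. Fix any $K\ge\max\{\mathsf E[V_0]/\eta_0,\ \delta/a\}$, and define $e_t=e_t(\gamma_0,\dots,\gamma_{t-1})$ by*

$$
e_0=K\eta_0,\qquad e_{t+1}=(1-2a\gamma_t)e_t+aK\gamma_t^2. \tag{8}
$$

*(i) If (SMD) is run with $\gamma_t=\eta_t$, then $\beta_t\to\beta^*$ a.s., and $\mathsf E[V_t]\le K\eta_t\le\dfrac{K}{a(t+2)}$.*

*(ii) For each $t\ge1$, the bound $\mathsf E[V_t]\le e_t$ holds for all $(\gamma_0,\dots,\gamma_{t-1})\in(0,1/(2a)]^t$, and $(\eta_0,\dots,\eta_{t-1})$ minimizes $e_t$ over this box.*

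*Proof.* In cases (2) and (3), $C$ is finite by compactness, and Assumption 1 follows from Minkowski's inequality. So Lemma 1 applies in all cases. The sequence $\eta_t$ is positive and decreasing, and $1/\eta_{t+1}\ge(1+a\eta_t)/\eta_t=1/\eta_t+a$. Hence $\eta_t\le1/(a(t+2))$.

(ii) We have $\mathsf E[V_0]\le e_0$, $\delta\le aK$, and $1-2a\gamma_t\ge0$. Thus (4) gives $\mathsf E[V_t]\le e_t$ by induction. Expanding the square verifies the identity

$$
e_{t+1}-K\eta_{t+1}=(1-2a\gamma_t)(e_t-K\eta_t)+aK(\gamma_t-\eta_t)^2. \tag{9}
$$

The gap $e_t-K\eta_t$ starts at zero. By (9), it stays nonnegative for all stepsizes in the box, and it stays zero for the self-tuned ones.

(i) We have just shown that $\mathsf E[V_t]\le K\eta_t$. For every $t$ and on every sample path,

$$
\limsup_{j\to\infty}V_j\le V_t+\sum_{j\ge t}(V_{j+1}-V_j)^+.
$$

Taking expectations of these nonnegative terms and using (5), we get

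$$
\mathsf E\Big[\limsup_{j\to\infty}V_j\Big]\le K\eta_t+2\sqrt{\delta K}\sum_{j\ge t}\eta_j^{3/2}.
$$

Since $\eta_j=\mathcal O(1/j)$, the right side tends to zero as $t\to\infty$. Therefore $V_j\to0$ a.s., and $\beta_j\to\beta^*$ a.s. by (1). ∎

**Remark 1.** The constants $C$ and $K$ enter only the analysis, so they may be unknown. Suppose $\|\beta\|\le M$ on $\mathscr B$, so that $V_0\le2\mathfrak L_\omega M^2$. The bound minimized in the proof of [5, Theorem 1] is exactly (8) with $K=2\mathfrak L_\omega M^2/\eta_0$. This $K$ is admissible whenever $\eta_0\le4\mu_F\mu_\omega M^2/C^2$ for some $C$ satisfying Assumption 1. That includes the range treated there in cases (1) and (2). The range treated there in case (3) is recovered in Section II-C, taking one block. Here, as in [5], the minimized quantity is an upper bound on the error, and its constants depend on the chosen $\eta_0$.

**Comparison 1.** The proof in [5] derives separate smooth and nonsmooth recursions. It identifies the minimum value and proves minimality by separate inductions. It then shows that $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, quotes Polyak's lemma, and argues by cases for $\eta_0\le\bar\eta$. The shortest alternative we know combines [6, Lemma 1] and [4, Proposition 2] with a supermartingale construction as in [10], and it still rests on Doob's convergence theorem. Above, that whole layer is replaced by (5), which comes from discarding one term of (6).

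### C. Self-tuned randomized block SMD methods

This subsection is not needed for Theorem 1. Let $\mathscr B=\prod_{i=1}^l\mathscr B_i$ and $\|x\|^2=\sum_i\|x^i\|^2$, where each block has its own norm and $\|x^i\|\le M_i$ on $\mathscr B_i$. Block $i$ has a function $\omega_i$, a divergence $D_i$ satisfying (1) with constants $\mu_i\le\mathfrak L_i$, and a prox mapping $\mathcal P_i$.

At step $t$, an index $i_t=i$ is drawn with probability $p_i>0$, independently of $(\mathcal F_t,g_t)$. Only that block moves, to $\mathcal P_i(\beta_t^i,\gamma_tg_t^i)$. Write $p_\wedge=\min p_i$, $p_\vee=\max p_i$, $\mu_{\min}=\min\mu_i$, and $\mathfrak L_{\max}=\max\mathfrak L_i$. Redefine

$$
V_t=\sum_ip_i^{-1}D_i(\beta_t^i,\beta^{*i}),\qquad a=\frac{p_\wedge\mu_F}{\mathfrak L_{\max}}.
$$

Then (1) gives

$$
\frac{\mu_{\min}}{2p_\vee}\|\beta_t-\beta^*\|^2\le V_t\le\frac{\mathfrak L_{\max}}{2p_\wedge}\|\beta_t-\beta^*\|^2. \tag{10}
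$$

**Proposition 1.** *Suppose that one of the following holds:*

- ***nonsmooth case:*** *Assumption 1 holds with second-moment bound $C_i^2$ in block $i$, and $\delta\ge\sum_iC_i^2/(2\mu_i)$;*
- ***smooth case:*** *$\nabla F$ is $\mathfrak L_F$-Lipschitz, Assumption 2 holds with bound $\nu_i^2$ in block $i$, and $\delta\ge4\mathfrak L_F^2\mu_{\min}^{-1}\sum_iM_i^2+\sum_i\nu_i^2/\mu_i$.*

*Then the conclusions of Theorem 1 hold for the block method with these $V_t$, $a$, and $\delta$. Moreover, under self-tuned stepsizes, for all $t\ge0$ and $\epsilon>0$,*

$$
\mathsf E[\|\beta_t-\beta^*\|^2]\le\frac{2p_\vee K}{\mu_{\min}\,a(t+2)},
\qquad
\operatorname{Prob}\Big(\sup_{j\ge t}V_j>\epsilon\Big)\le\frac{2K}{a\epsilon(t+2)}.
$$

*Proof.* Let $h=0$ in the nonsmooth case and $h=\nabla F(\beta^*)$ in the smooth case, and put $u_t=g_t-h$. Then $h\in\partial F(\beta^*)$, and

$$
\sum_i\frac{\mathsf E[\|u_t^i\|_*^2\mid\mathcal F_t]}{2\mu_i}\le\delta.
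$$

In the smooth case this follows from $\|u_t^i\|_*^2\le2\|\nabla_iF(\beta_t)-h^i\|_*^2+2\|z_t^i\|_*^2$ and $\|\nabla F(\beta_t)-h\|_*^2\le4\mathfrak L_F^2\sum_iM_i^2$.

Let $i=i_t$. Optimality of $\beta^*$ within block $i$ gives $\langle h^i,\beta^{*i}-\beta_{t+1}^i\rangle\le0$. So (2) and (1), applied in that block, yield

$$
p_i(V_{t+1}-V_t)\le\gamma_t\langle u_t^i,\beta^{*i}-\beta_{t+1}^i\rangle-\frac{\mu_i}{2}\|\beta_{t+1}^i-\beta_t^i\|^2.
$$

Set $Q_t=\|u_t^i\|_*^2/(2p_i\mu_i)$. Young's inequality and the bound $\|\beta^{*i}-\beta_{t+1}^i\|^2\le2p_iV_{t+1}/\mu_i$ give (7), with the inner product replaced by $p_i^{-1}\langle u_t^i,\beta^{*i}-\beta_t^i\rangle$. Averaging over $i_t$ cancels the factors $p_i^{-1}$. Thus $\mathsf E[Q_t\mid\mathcal F_t]\le\delta$, and by (3) and (10) the inner product term has conditional mean

$$
\langle\mathsf E[g_t\mid\mathcal F_t]-h,\beta^*-\beta_t\rangle\le-2aV_t.
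$$

Hence (4) and (5) hold, and the proof of Theorem 1 applies with (10) in place of (1). The mean-square bound also follows from (10).

For the probability bound only, we use Ville's inequality [14]: a nonnegative supermartingale $(W_j)$ satisfies $\operatorname{Prob}(\sup_{j\ge t}W_j>\epsilon)\le\mathsf E[W_t]/\epsilon$. Take $W_j=V_j+K\eta_j$. This is a supermartingale by (4), because $\delta\eta_j^2\le aK\eta_j^2=K(\eta_j-\eta_{j+1})$. Finally, $V_j\le W_j$ and $\mathsf E[W_t]\le2K\eta_t$. ∎

**Comparison 2.** Propositions 1 and 2 of [5] use $e_0=2\sum_ip_i^{-1}\mathfrak L_iM_i^2\ge V_0$ and $\eta_0=ae_0/\delta$, where, respectively,

$$
\delta=\sum_i\frac{C_i^2}{2\mu_i}\ \text{ with }\ C_i^2\mathfrak L_i\ge8M_i^2\mu_i\mu_F^2,
\qquad\text{or}\qquad
\delta=\frac{2\mathfrak L_F^2p_\vee e_0}{\mu_{\min}^2}+\sum_i\frac{\nu_i^2}{\mu_i}.
$$

Both values are admissible above, since $p_\vee\mathfrak L_i\ge p_i\mu_{\min}$. Both also satisfy $2a^2e_0\le\sum_i4\mu_F^2M_i^2/\mathfrak L_i\le\delta$, where the smooth case uses $\mu_F\le\mathfrak L_F$. Hence $\eta_0\le1/(2a)$, and we may take $K=\delta/a$. Then (8) is the bound minimized in the proofs of those propositions, and we recover their convergence and optimality statements. We also obtain their rates with $t+2$ in place of $t$. Failure probability at most $\rho$ is reached after $2\delta/(a^2\epsilon\rho)$ iterations, compared with $3\delta/(a^2\epsilon\rho)$ there.

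The rate printed in [5, Proposition 2(c)] omits the factor $p_\vee/\mu_{\min}$ that its proof produces, and we recover the corrected version. A correction is necessary: multiplying every $\omega_i$ by $c>0$ leaves the iterates unchanged but multiplies the printed bound by $c$.

## III. Concluding Remarks

The self-tuned stepsize theorem follows from estimating the prox inequality (6) in two ways. The first estimate, together with identity (9), gives optimality and the $\mathcal O(1/t)$ rate. The second turns that rate into almost sure convergence. The argument is the same for smooth and nonsmooth problems and for every initial stepsize in $(0,\mathfrak L_\omega/(2\mu_F)]$.
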